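# On the properness of D-calibration with competing risks: sharp bounds and distribution-free rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alberge et al. (2026) extended D-calibration to competing risks and proved that the oracle has zero calibration error. We strengthen this properness theorem in two ways. First, we bound the conditional calibration error above and below by the distance to the oracle, with optimal constants. Second, we show that calibration can be reached without an oracle, a consistent estimator, or any assumption on censoring. Any continuous, strictly increasing model for $K$ causes can be post-processed on $n$ observations so that its out-of-sample error is $O(\sqrt{K\log(2K)/n})$. If the predicted cause probabilities are bounded below, the cost in log-likelihood tends to zero. No procedure has a worst-case error of smaller order than $\sqrt{K/n}$.

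## 1 INTRODUCTION: *WHICH* MODELS ARE CALIBRATED?

*What have we learned when a model of the causes of death passes a calibration check, and can we repair one that fails?* Censoring complicates both questions. D-calibration completes each censored record using the model under examination. Changing the model therefore changes both the predictions and the outcomes they are compared with.

Alberge et al. (2026) defined a competing-risks version, CR D-calibration. Their Theorem 1 states that, under non-informative censoring, the oracle is calibrated given the covariates, and that a marginally consistent estimator is calibrated in the limit. It gives no rate, no converse, and no guarantee for misspecified models.

**Contributions**

- We turn properness into a two-sided inequality with optimal constants (Theorem 1). One side makes the earlier theorem quantitative. The other shows that only the oracle is conditionally calibrated, at all times that censoring leaves observable.
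- We identify all population-calibrated regular models as the stationary points of the censored likelihood under a family of tilts (Proposition 2).
- Our main result is that every regular model can be tilted into one that is calibrated out of sample at rate $n^{-1/2}$ (Theorem 3). The constant is universal, and censoring may be arbitrarily heavy and informative. The rate is optimal in $n$, and optimal in $K$ up to $\sqrt{\log(2K)}$ (Theorem 4).

## 2 BACKGROUND

### 2.1 Problem formulation

An individual has covariates $X$, an event time $T^*$, a cause $\Delta^*\in[K]=\{1,\dots,K\}$ and a censoring time $C\in[0,\infty]$. We observe $O=(X,T,\Delta)\sim P$, where $T=T^*\wedge C<\infty$ and $\Delta=\Delta^*\mathbb 1\{T^*\le C\}$. We write $P_n$ for the empirical law of $n$ independent copies, and set $0/0=0$.

A *model* $F$ is a measurable family of right-continuous, nondecreasing cumulative incidence functions $F_k(\cdot\mid x)$ with
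$$F_k(0\mid x)=0,\qquad \pi_k(x):=F_k(\infty\mid x)>0,\qquad \sum_k\pi_k(x)\le1.$$
Its survival function is $S=1-\sum_kF_k$. The model is *regular* if each $F_k(\cdot\mid x)$ is continuous and strictly increasing, and $\sum_k\pi_k(x)=1$. The *oracle* is $F_k^*(t\mid x)=\mathbb P(T^*\le t,\Delta^*=k\mid X=x)$.

**Definition 2.1 (CR D-calibration; Alberge et al., 2026).** Let $U_k=F_k(T\mid X)/\pi_k(X)$. The bucket of cause $k$ at level $\rho\in[0,1]$ is
$$B_k(\rho)=\mathbb 1\{\Delta=k,\ U_k\le\rho\}+\mathbb 1\{\Delta=0\}\frac{\pi_k(X)(\rho-U_k)_+}{S(T\mid X)}.$$
For $\alpha\in[1,\infty]$, the calibration measure is
$$D^{CR}_\alpha(F)=\sum_k\left\|\frac{\mathbb E B_k(\rho)}{\mathbb E\pi_k(X)}-\rho\right\|_{L^\alpha(d\rho)}.$$

We mostly work with the unnormalized uniform error
$$\mathcal E(F)=\sum_k\sup_{\rho}\big|\mathbb E[B_k(\rho)-\rho\,\pi_k(X)]\big|.$$
We write $\mathcal E(F\mid x)$ when the expectation is conditional on $X=x$, and $\mathcal E_n(F)$ when it is taken under $P_n$. For regular models, $\mathcal E$ and $D^{CR}_\alpha$ vanish together. Let $p_{\min}=\min_{k\in[K]}P(\Delta=k)$. Taking $\rho=1$ gives $\mathbb E\pi_k(X)\ge p_{\min}-\mathcal E(F)$, so
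$$D^{CR}_\alpha(F)\le 2\,\mathcal E(F)/p_{\min}\quad\text{whenever }p_{\min}>0\text{ and }\mathcal E(F)\le p_{\min}/2.\tag{1}$$

**Assumption 2.1 (Continuous oracle, non-informative censoring).** Each $F^*_k(\cdot\mid x)$ is continuous, and $(T^*,\Delta^*)$ is independent of $C$ given $X$.

Alberge et al. state the independence for $T^*$ and use it for the pair. We need this assumption only in Theorem 1. Theorem 3 uses a weaker one.

**Assumption 2.2 (No atoms).** Given $X$, the law of $T$ restricted to $\{\Delta\neq0\}$ has no atom.

### 2.2 Related work

**Properness under censoring.** D-calibration is due to Haider et al. (2020). It becomes conservative under heavy censoring (Simonsen and Waagepetersen, 2025). Weighting errors by the censoring survival function, as Theorem 1 does, is familiar for the Kaplan–Meier estimator (Bitouzé et al., 1999). Rindt et al. (2022) and Jonkers et al. (2026) study the properness of scoring rules, rather than of calibration measures.

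**Recalibration.** Kuleshov et al. (2018) recalibrate uncensored forecasts by transforming their probability levels. Qi et al. (2024) adapt this to one censored event, imputing once from the initial model, with asymptotic guarantees under non-informative censoring. Jain et al. (2026) and Bladt et al. (2026) use isotonic regression, again for one event.

For competing risks, Alberge et al. (2026) match average predictions to the Aalen–Johansen estimator, without a bound on the resulting $D^{CR}_\alpha$. Yang and Zhao (2026) bound the coverage of cause sets at a fixed horizon, with a penalty for errors in a censoring model. We know of no earlier finite-sample guarantee for CR D-calibration.

**Likelihood and calibration.** Bounding calibration error by the gain available from post-processing is an idea that Błasiok et al. (2023) developed for binary outcomes. Our algorithm combines self-consistency (Efron, 1967), EM (Dempster et al., 1977) and iterative scaling (Darroch and Ratcliff, 1972). For $K=1$ it is essentially a smoothed Kaplan–Meier estimator on the probability scale. The new difficulty is the analysis for $K\ge2$, where covariate-dependent weights couple the causes.

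## 3 WHAT DOES CR D-CALIBRATION MEASURE?

### 3.1 Given the covariates: the distance to the oracle

Let $G(t\mid x)=\mathbb P(C\ge t\mid X=x)$ and
$$\|F-F^*\|_{t,x}=\sum_k\sup_{s\le t}|F_k(s\mid x)-F_k^*(s\mid x)|.$$

**Theorem 1 (Two-sided properness).** *Under Assumption 2.1, for every continuous model $F$, almost every $x$ and every $t\ge0$,*
$$\frac{G(t\mid x)}{3-2G(t\mid x)}\,\|F-F^*\|_{t,x}\ \le\ \mathcal E(F\mid x)\ \le\ 2\,\|F-F^*\|_{\infty,x}.$$
*The upper bound also holds for discontinuous models. For every $K\ge2$, the constant $2$ is optimal, and so is the left-hand factor for each value of $G(t\mid x)\in(0,1]$.*

*Proof sketch.* The expected bucket residual is a Volterra transform of $F^*-F$. We invert it exactly, and all unbounded factors $1/S$ cancel. See Appendix A. ∎

Taking $F=F^*$ recovers the bucket identity of Alberge et al. Conversely, a continuous model that satisfies this identity equals the oracle wherever $G(t\mid x)>0$.

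Suppose now that $C$ is independent of $(T^*,\Delta^*)$, and apply the theorem with no covariates. A marginal estimator then has error at most twice its uniform estimation error. This gives a rate for the second half of their theorem. Their proof of that half also adds unconditional independence, and Example 5.1 shows that it cannot be dropped.

### 3.2 On average: the slope of the likelihood

Let $F$ be regular. On $\Omega=[K]\times[0,1]$, define two probability measures:

- $\Pi_X$ has density $\pi_k(X)$ at $(k,u)$.
- $\mathsf B_O$ is the point mass at $(k,U_k)$ if $\Delta=k$. If $\Delta=0$, it is $\Pi_X$ conditioned on $\{(k,u):u>U_k\}$.

Thus $B_k(\rho)=\mathsf B_O(\{k\}\times[0,\rho])$.

A *tilt* is a positive function $w=(w_k)_k$ on $\Omega$ with bounded logarithm. It defines the regular model
$$F^w_k(t\mid x)=\frac{\pi_k(x)}{\Pi_x(w)}\int_0^{F_k(t\mid x)/\pi_k(x)}w_k(u)\,du,$$
where $\Pi_x(w)$ is the integral of $w$ under $\Pi_x$. Tilting is invertible. It preserves the ranking of individuals by $F_k(t\mid x)/\pi_k(x)$, and by the odds $\pi_k(x)/\pi_j(x)$.

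The usual censored log-likelihood ratio of $F^w$ to $F$, and its mean, are
$$\ell_w(O)=\log\frac{\mathsf B_O(w)}{\Pi_X(w)},\qquad \Gamma(w)=\mathbb E\,\ell_w(O).$$

**Proposition 2 (Calibration is stationarity).** *Let $P$ be any law and $F$ a regular model. Then $\mathcal E(F)=0$ if and only if $\frac{d}{ds}\Gamma(e^{sh})|_{s=0}=0$ for all bounded $h$. Moreover, $\mathcal E(F)^2\le2\sup_w\Gamma(w)$.*

*Proof.* Let $\nu=\mathbb E\mathsf B_O$ and $\mu=\mathbb E\Pi_X$. The derivative is $(\nu-\mu)(h)$, and $\mathcal E(F)=0$ means $\nu=\mu$.

If $|h|\le1$, Jensen's inequality and Hoeffding's lemma give
$$\Gamma(e^{sh})\ge s(\nu-\mu)(h)-s^2/2.$$
Take $h(k,u)=\sigma_k\mathbb 1\{u\le\rho_k\}$, and optimize over $s$, the signs $\sigma_k$ and the levels $\rho_k$. ∎

Hence, in any class closed under tilting, a model within $\epsilon$ of the best expected log-likelihood has $\mathcal E\le\sqrt{2\epsilon}$. The class may be misspecified.

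## 4 HOW TO CALIBRATE AN ARBITRARY MODEL?

### 4.1 Recalibration by likelihood ascent

Fix a regular model $F$, trained independently of the calibration sample $O_1,\dots,O_n$. Write $U_{ik}$ for the value of $U_k$ at $O_i$. For $E\subset\Omega$, define
$$\nu^w(E)=P_n\frac{\mathsf B_O(w\mathbb 1_E)}{\mathsf B_O(w)},\qquad \mu^w(E)=P_n\frac{\Pi_X(w\mathbb 1_E)}{\Pi_X(w)}.$$

**Algorithm 1.** Set $\eta=n^{-1/2}$ and $M=\lceil\sqrt{Kn}\rceil$.

1. For each $k$, cut $(0,1]$ at the order statistics of $U_{1k},\dots,U_{nk}$ of ranks $\lceil ln/M\rceil$, for $l=1,\dots,M$. This gives $N_k\le M+1$ nonempty cells $I=\{k\}\times(a,b]$, of length $|I|=b-a$. Let $N=\sum_kN_k$.
2. Start from the tilt $w=w^0$ with value $w^0_I=1-\eta+\eta/(N_k|I|)$ on each cell $I$ of cause $k$.
3. Compute $\tilde\nu_I=(1-\eta)\nu^w(I)+\eta/N$ and $\mu_I=\mu^w(I)$.
4. If $\sum_I\tilde\nu_I\log(\tilde\nu_I/\mu_I)\le1/n$, return $\hat w=w$. Otherwise replace each $w_I$ by $w_I\tilde\nu_I/\mu_I$ and go to step 3.

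### 4.2 Finite-sample guarantees

**Theorem 3 (Distribution-free calibration).** *There is a universal constant $c_0$ with the following property. Let $F$ be regular, let $P$ satisfy Assumption 2.2, and let $n\ge\max(16,K^2)$ and $e^{-\sqrt n}\le\delta<1$. Algorithm 1 stops after at most $2n\log\big(n^2/\min_{i,k}\pi_k(X_i)\big)$ updates. With probability at least $1-\delta$, both of the following hold.*

*(a) The out-of-sample error satisfies*
$$\mathcal E(F^{\hat w})\le c_0\sqrt{\frac{K\log(2K)+\log(1/\delta)}{n}}.$$
*If $F$ does not depend on $x$, the term $K\log(2K)$ can be replaced by $K$.*

*(b) If $\pi_k(x)\ge\pi_{\min}>0$ for all $k$ and $x$, the out-of-sample change in log-likelihood satisfies*
$$\Gamma(\hat w)\ge-c_0\,K\,n^{-1/4}\log(n/\pi_{\min}).$$

In (a), censored individuals are completed by the recalibrated model itself, as Definition 2.1 requires. Inequality (1) transfers the bound to every $D^{CR}_\alpha$. Part (b) shows that calibration is not obtained by discarding the information in $F$.

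*Proof sketch.* The stopping rule gives in-sample calibration, which is not enough by itself (Example 5.2). Combined with the floor $\eta/N$, it bounds a negative moment of the tail probabilities at censoring times. We transfer this bound to the population. We then show that the buckets of all tilts obeying it have a finite entropy integral. See Appendix B. ∎

**Theorem 4 (Lower bound).** *There is a universal $c_1>0$ with the following property. For $n\ge K$ and any procedure returning a model $\hat F$ from $n$ observations, there is a law satisfying Assumption 2.1, with $p_{\min}=1/K$, under which*
$$\mathbb P\Big(\mathcal E(\hat F)\ge c_1\sqrt{K/n}\Big)\ge1/8.$$
*The same statement holds for the event $D_\alpha^{CR}(\hat F)\ge c_1K\sqrt{K/n}$.*

*Proof sketch.* Perturb each cause separately and use the method of Assouad (1983). See Appendix C. ∎

## 5 TWO COUNTEREXAMPLES

**Example 5.1 (The true marginal need not be calibrated).** Let $X$ be uniform on $\{0,1\}$, and let the cause be uniform and independent of everything else.

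- Given $X=0$, the survival function is $2^{-t}$ and $C=1$.
- Given $X=1$, it is $4^{-t}$ and $C=\infty$.

Assumption 2.1 holds. The true marginal model has $S(1)=3/8$ and $S(2)=5/32$. At $\rho=1-S(2)$,
$$\sum_k\mathbb EB_k(\rho)=1-\frac1{32}-\frac14\cdot\frac{S(2)}{S(1)}=\rho+\frac1{48}.$$
So under covariate-dependent censoring, marginal consistency does not imply CR D-calibration. Theorem 3 still applies.

**Example 5.2 (In-sample calibration need not generalize).** Let $K=2$, $n\ge2$ and $a=1/n$. Choose the law and a regular model as follows.

- With probability $1/2$, $X=0$. Here $\pi_1=a$, cause 1 is observed, and $U_1$ is uniform.
- Otherwise $X$ is uniform on $\{1,\dots,n^2\}$. At $X=x$ we have $\pi_2/\pi_1=a^{3x}$, and censoring occurs at a time where $U_1=1-a^{3x+1}$ and $U_2=a$.

Take $w_2=1$. Let $u\mapsto\int_u^1w_1$ equal $1-u$ on $[0,1-a]$. At $u=1-a^{3x+1}$, give it the value $a^{3x+1}$ if $x$ occurs in the sample, and $a^{3x-1}$ otherwise. These values decrease strictly in $x$, so linear interpolation defines a tilt. This tilt leaves $\pi$ unchanged.

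For a censored individual, the imputed odds of cause 1 are $a/(1-a)$ at sampled values of $x$, and $1/(a(1-a))$ elsewhere. In the sample, the averages of $B_k(\rho)$ and $\rho\pi_k$ are therefore both $\rho/2+O_{\mathbb P}(n^{-1/2})$, uniformly in $\rho$. In the population, $\mathbb EB_2(1)=1-\mathbb EB_1(1)=O(1/n)$. Thus
$$\mathcal E_n(F^w)=O_{\mathbb P}(n^{-1/2}),\qquad \mathcal E(F^w)\ge1-O(1/n).$$

## 6 DISCUSSION AND CONCLUSION

**Limitations.** CR D-calibration is a property of the observed law. Under informative censoring, Theorem 3 does not recover the latent event distribution, which is not identifiable. Theorem 1 concerns the conditional error, and a small population error does not imply closeness to the oracle.

A gap of $\sqrt{\log(2K)}$ remains for covariate-dependent models, and we do not claim that the rate in Theorem 3(b) is optimal. Tilting can change the ranking by $F_k(t\mid x)$, and hence the C-index. We report no experiments.

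**Conclusion.** Given the covariates, CR D-calibration measures the distance to the oracle, up to a sharp censoring factor. On average, it measures the failure of a likelihood equation. Solving a regularized version of that equation calibrates any regular model at the optimal rate in $n$, whatever the censoring mechanism.

# SUPPLEMENTARY MATERIALS

## A PROOF OF THEOREM 1

Condition on $X=x$ and drop $x$. Let $Q$ be the law of $C$, and put
$$H_k=F_k^*-F_k,\qquad H=\sum_kH_k,\qquad q_k(c,s)=\frac{(F_k(s)-F_k(c))_+}{S(c)}.$$
The true survival function is $S-H$. Also $q_k(c,s)\le q_k(c,\infty)$ and $\sum_kq_k(c,\infty)\le1$.

**Upper bound.** Fix $k$ and $\rho$. Let $t_\rho$ be the right endpoint of the interval $E_\rho=\{s<\infty:F_k(s)\le\rho\pi_k\}$. By independence,
$$\mathbb EB_k(\rho)=\mathbb EF_k^*(t_\rho\wedge C)+\int_{E_\rho}\frac{\rho\pi_k-F_k(c)}{S(c)}\,(S-H)(c)\,Q(dc).$$
Therefore
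$$\mathbb EB_k(\rho)-\rho\pi_k=Q(E_\rho^c)\big(F_k^*(t_\rho)-\rho\pi_k\big)+\int_{E_\rho}\Big[H_k(c)-\frac{\rho\pi_k-F_k(c)}{S(c)}H(c)\Big]Q(dc).\tag{2}$$
Where $S(c)=0$, the numerator also vanishes, so (2) remains valid.

We have $F_k(t_\rho-)\le\rho\pi_k\le F_k(t_\rho)$, and $F_k^*$ is continuous. Hence $|F_k^*(t_\rho)-\rho\pi_k|\le\sup|H_k|$. The absolute value of (2) is thus at most
$$\sup|H_k|+\sup|H|\int q_k(c,\infty)\,Q(dc).$$
Summing over $k$ gives the upper bound.

**The residual in time.** Now let $F$ be continuous. Then (2) equals $R_k(t_\rho)$, where
$$R_k(s)=\mathbb EH_k(s\wedge C)-\int_{[0,s)}q_k(c,s)H(c)\,Q(dc).\tag{3}$$
The function $R_k$ is continuous on $[0,\infty]$, vanishes at $0$, and is nondecreasing on each level set $[t',t_\rho]$ of $F_k$. The left endpoint $t'$ is either $0$ or $\lim_{\rho'\uparrow\rho}t_{\rho'}$. It follows that
$$\mathcal E(F\mid x)=\sum_k\sup_s|R_k(s)|.$$

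**Inversion.** Assume $G(t)>0$, since otherwise there is nothing to prove. Let $R=\sum_kR_k$. For $s\le t$ with $S(s)>0$, put $A(s)=\int_{[0,s)}(H/S)\,dQ$. Applying Fubini's theorem to (3), and separately summing (3) over $k$, gives
$$dR_k=G\,dH_k-A\,dF_k,\qquad R=GH+SA.\tag{4}$$
The first identity holds on all of $[0,t]$, because $q_k\le1$ and $dF_k$ does not charge $\{S=0\}$.

Let $\gamma$ be the measure on $[0,t)$ with $\gamma([0,s))=1/G(s)-1$. Equivalently, $G(c)\gamma(dc)=Q(dc)/G(c+)$. The second identity in (4) and Fubini's theorem give
$$\int_{[0,s)}\frac RS\,d\gamma=\int_{[0,s)}\frac{H(c)}{S(c)}\Big[\frac1{G(c+)}+\gamma\big((c,s)\big)\Big]Q(dc)=\frac{A(s)}{G(s)}.$$
Substitute this into $dH_k=dR_k/G+(A/G)\,dF_k$ and integrate. For every $s\le t$,
$$H_k(s)=R_k(s)+\int_{[0,s)}\big[R_k(s)-R_k(c)+q_k(c,s)R(c)\big]\gamma(dc).\tag{5}$$
Taking suprema and summing over $k$ gives
$$\|F-F^*\|_{t,x}\le\big(1+3\gamma([0,t))\big)\mathcal E(F\mid x)=\Big(\frac3{G(t)}-2\Big)\mathcal E(F\mid x).$$

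**Optimality.** Fix $\xi>0$. Take a regular $F$ with positive continuous densities and $q_2(1,2)\ge1-\xi$. Then $q_1(1,2)\le\xi$. Let $\psi$ be Lipschitz and supported in $[0,3]$, with $|\psi|\le1$, $\psi(0)=0$, $\psi(1)=-1$ and $\psi(2)=1$. Let $\epsilon>0$ be small.

For the upper bound, take $C=1$, $H_1=\epsilon\psi$, and $H_k=0$ for $k>1$. The distance to the oracle is $\epsilon$, while $|R_1(1)|+|R_2(2)|\ge(2-\xi)\epsilon$.

For the lower bound, let $C=\infty$ with probability $G_0$, and $C=1$ otherwise. Then $G(2)=G_0$, and $\gamma$ is an atom of mass $\gamma_0=1/G_0-1$ at $1$. Define the $H_k$ by (5), with $R_1=\epsilon\psi$ and $R_k=0$ for $k>1$.

For small $\epsilon$, each $F_k+H_k$ is increasing, and $H(\infty)=0$. So these functions define an oracle. Substitution in (3) returns the chosen $R_k$, hence $\mathcal E(F\mid x)=\epsilon$. Finally,
$$|H_1(2)|+|H_2(2)|\ge\epsilon\big(1+(3-2\xi)\gamma_0\big).$$
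Let $\xi\to0$ in both constructions. ∎

## B PROOF OF THEOREM 3

We write $\lesssim$ for inequality up to a universal constant. Set $d=K\log(2K)$, $\kappa=n^{-2}$ and $\beta=1/16$. We abbreviate $\pi_k(X)$ to $\pi_k$.

### B.1 Empirical process tools

Let $\mathcal G$ be a class of $[0,1]$-valued functions, with covering numbers $\mathcal N(s)$ in $L^2(P_n)$. Let $Z=\sup_{f\in\mathcal G}|(P_n-P)f|$. We use three standard facts.

- **(F1)** If $\mathcal G$ has pseudo-dimension at most $V\ge1$, then $\log\mathcal N(s)\lesssim V\log(e/s)$ for $s\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- **(F2)** By symmetrization and Dudley's bound (ibid., Lemma 2.3.1 and Corollary 2.2.8),
$$\mathbb EZ\lesssim\mathbb E\min\Big\{1,\ n^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(s)}\,ds\Big\}.$$
- **(F3)** With probability at least $1-e^{-y}$, $Z\le\mathbb EZ+\sqrt{y/(2n)}$ (McDiarmid, 1989).

Our classes have finite-dimensional Borel parametrizations or are pointwise separable, so the usual measurability conditions hold.

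Let $\omega_k(O)$ be one of the three systems of weights $\pi_k$, $\mathbb 1\{\Delta=0\}\pi_k$ or $\mathbb 1\{\Delta=k\}$. Let $\mathcal R_p$ be the class of ratios
$$f(O)=\frac{\sum_k\omega_k(O)\,a_k(U_k)}{\sum_k\omega_k(O)\,b_k(U_k)},\qquad 0\le a_k\le b_k.$$
Here any of the three systems may be used. For each $k$, the functions $a_k,b_k$ are affine on the pieces of some partition of $[0,1]$ into at most $p$ intervals.

**Lemma B.1.** *The class $\mathcal R_p$ has pseudo-dimension $\lesssim pd$. Consequently, with probability at least $1-e^{-y}$,*
$$\sup_{f\in\mathcal R_p}|(P_n-P)f|\lesssim\sqrt{(pd+y)/n}.$$

*Proof.* Suppose that $L=zKp$ pairs $(o_i,y_i)$, with $z\ge4$, are shattered by the conditions $f(o_i)>y_i$. Then every $y_i\ge0$, and the $i$-th condition is equivalent to
$$\sum_k\omega_k(o_i)\,(a_k-y_ib_k)(U_k(o_i))>0.$$
The partitions allocate the points to pieces in at most $\binom{L+p}{p}^K\le(2eKz)^{Kp}$ ways. For a fixed allocation and fixed weights, the conditions are homogeneous linear inequalities in $4Kp$ coefficients. By Sauer's lemma, they realize at most $(ez/4)^{4Kp}$ patterns.

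Thus $2^z\le6eKz(ez/4)^4$, which forces $z\lesssim\log(2K)$. The deviation bound follows from (F1)–(F3). ∎

### B.2 The algorithm stops and keeps a floor

For a tilt $w$, put
$$m_k=\int_0^1w_k,\qquad g_k(u)=\frac1{m_k}\int_u^1w_k,\qquad \theta_I=w_I|I|.$$
The tilted model has cause probabilities $\pi_km_k/\sum_j\pi_jm_j$, and its version of $U_k$ is $1-g_k(U_k)$. Its bucket at level $1-g_k(v)$ is therefore
$$\mathbb 1\{\Delta=k,U_k\le v\}+\mathbb 1\{\Delta=0\}\frac{\pi_km_k\,(g_k(U_k)-g_k(v))_+}{\sum_j\pi_jm_j\,g_j(U_j)}.\tag{6}$$
In particular, $\mathcal E_n(F^w)=\sum_k\sup_v|(\nu^w-\mu^w)(\{k\}\times[0,v])|$.

The conditions on $n$ give $N\le K(\sqrt{Kn}+2)\le2n^{5/4}$, so $\eta/N\ge\kappa$. Let $\underline\pi>0$ be any lower bound on all the $\pi_k(X_i)$. We claim that every iterate satisfies, for each cell $I$ of cause $k$,
$$\theta_I/m_k\ge\kappa,\qquad \theta_I/\max_jm_j\ge\kappa\underline\pi.\tag{7}$$
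For $w^0$ this holds because $m_k=1$ and $\theta_I\ge\eta/N$. For an update, write $\mu_I=\lambda_k\theta_I$ with $\lambda_k=P_n[\pi_k/\Pi_X(w)]$. The new values are $\theta_I'=\tilde\nu_I/\lambda_k$, so $m_k'\le1/\lambda_k$. The claim follows from $\tilde\nu_I\ge\kappa$ and $\lambda_j/\lambda_k\ge\underline\pi$.

Multiplying $w$ by a constant changes neither $F^w$ nor $\ell_w$, so normalize each iterate to have $\max_jm_j=1$. With $\Lambda=\log(n^2/\underline\pi)$, (7) gives
$$|\log(w/w^0)|\le\Lambda.\tag{8}$$

Consider the scale-invariant objective
$$\mathcal L(w)=(1-\eta)P_n\ell_w+\frac\eta N\sum_IP_n\log\frac{w_I}{\Pi_X(w)}.$$
With $h_I=\tilde\nu_I/\mu_I$, two applications of Jensen's inequality give
$$\mathcal L(wh)-\mathcal L(w)\ge\sum_I\tilde\nu_I\log h_I-\log\sum_I\mu_Ih_I=\sum_I\tilde\nu_I\log\frac{\tilde\nu_I}{\mu_I}.$$
Each update thus gains more than $1/n$. By (8), the total gain is at most $2\Lambda$. This proves the bound on the number of updates.

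### B.3 In-sample calibration

At termination, Pinsker's inequality gives
$$\sum_I|\nu^{\hat w}(I)-\mu^{\hat w}(I)|\le2\eta+\sqrt{2/n}.$$
By Assumption 2.2 and strict monotonicity, the values $U_{ik}$ with $\Delta_i=k$ are almost surely positive and distinct.

Take a cell $I=\{k\}\times(a,b]$ and $v\in(a,b]$. The measure $\mu^{\hat w}$ gives $\{k\}\times(a,v]$ the fraction $(v-a)/(b-a)$ of its mass on $I$. The contribution of observation $i$ to $\nu^{\hat w}$ does the same, unless $U_{ik}\in(a,b)$, or $\Delta_i=k$ and $U_{ik}=b$. There are at most $n/M+1$ such exceptions. Hence
$$\mathcal E_n(F^{\hat w})\le2\eta+\sqrt{2/n}+K/M+K/n\le6\sqrt{K/n}.\tag{9}$$

### B.4 A negative moment

Let $\Theta$ be the set of all $\vartheta=(m_k,g_k)_{k}$ with $m_k>0$ and $g_k:[0,1]\to[\kappa,1]$ continuous and nonincreasing. Writing $V_k=g_k(U_k)$, define
$$\Psi_\vartheta=\mathbb 1\{\Delta=0\}\frac{\sum_k\pi_km_kV_k^{1-\beta}}{\sum_k\pi_km_kV_k},\qquad J_{\vartheta,\tau}=\mathbb 1\{\Delta=0\}\frac{\sum_k\pi_km_kV_k\mathbb 1\{V_k\le\tau\}}{\sum_k\pi_km_kV_k}.$$
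Let $\hat\vartheta=(\hat m_k,\hat g_k\vee\kappa)_k$ be obtained from $\hat w$. The last cell of cause $k$ starts at $\max_iU_{ik}$. By (7),
$$\hat g_k(u)\ge\kappa\quad\text{for }u\le\max_iU_{ik}.\tag{10}$$

**In the sample.** Suppose a censored observation has $V_k\le\tau$. Then all the mass that it imputes to cause $k$ lies in the set $\{(j,u):\hat g_j(u)\le\tau\}$. This set has $\mu^{\hat w}$-mass $\tau$ and consists of one terminal interval per cause. By (9) and $K\le\sqrt n$,
$$P_nJ_{\hat\vartheta,\tau}\le\tau+2\mathcal E_n(F^{\hat w})\le\tau+12n^{-1/4}.$$
For $V\in[\kappa,1]$ we have $V^{-\beta}=1+\int_\kappa^1\beta\tau^{-\beta-1}\mathbb 1\{V\le\tau\}\,d\tau$. Since $\kappa^{-\beta}=n^{1/8}$,
$$P_n\Psi_{\hat\vartheta}\le1+\frac\beta{1-\beta}+12n^{-1/8}\le14.\tag{11}$$

**In the population.** For any $\vartheta\in\Theta$, round each $g_k$ up to an integer power of $2$. Let $\tilde\Psi$ be the resulting version of $\Psi_\vartheta$. Then $\Psi_\vartheta/2\le\tilde\Psi\le2\Psi_\vartheta$, and $n^{-1/8}\tilde\Psi\in\mathcal R_p$ with $p\lesssim\log n$.

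Apply Lemma B.1 with $y=\sqrt n+2$, and use $d\lesssim\sqrt n\log n$. On an event $\mathcal A$ of probability at least $1-e^{-\sqrt n-2}$, all these functions satisfy
$$|(P_n-P)\tilde\Psi|\lesssim n^{1/8}\sqrt{(d\log n+\sqrt n)/n}\lesssim n^{-1/8}\log n\lesssim1.$$
So there is a universal $c_2$ such that, on $\mathcal A$ and for all $\vartheta\in\Theta$,
$$P\Psi_\vartheta\le4P_n\Psi_\vartheta+c_2,\qquad P_n\Psi_\vartheta\le4P\Psi_\vartheta+c_2.$$
Define the deterministic set
$$\Theta^*=\{\vartheta\in\Theta:P\Psi_\vartheta\le56+c_2\}.$$
On $\mathcal A$, (11) gives $\hat\vartheta\in\Theta^*$. Also on $\mathcal A$, every $\vartheta\in\Theta^*$ has $P_n\Psi_\vartheta\lesssim1$.

### B.5 Entropy of the censored buckets

Let $\mathcal H$ consist of the $[0,1]$-valued functions
$$\phi_{\vartheta,r}=\mathbb 1\{\Delta=0\}\frac{\sum_k\pi_km_k(V_k-r_k)_+}{\sum_k\pi_km_kV_k},\qquad\vartheta\in\Theta^*,\ r\in[0,1]^K.$$

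**Lemma B.2.** *With probability at least $1-e^{-y}$, $\sup_{\phi\in\mathcal H}|(P_n-P)\phi|\lesssim\sqrt{(d+y)/n}$.*

*Proof.* Fix $s\in(0,1]$ and put $\tau=s^{32}$, so that $\tau^\beta=s^2$. Define $\tilde V_k=0$ if $V_k\le\tau$. Otherwise let $\tilde V_k$ be $V_k$ rounded up to an integer power of $1+s$. Substituting $\tilde V_k$ for $V_k$ in $\phi=\phi_{\vartheta,r}$ gives a function $\tilde\phi\in\mathcal R_p$ with $p\lesssim s^{-1}\log(e/s)$.

On $\{\Delta=0\}$, write $\phi=a/b$ and $\tilde\phi=\tilde a/\tilde b$ for the two defining ratios. Both $|a-\tilde a|$ and $|b-\tilde b|$ are at most
$$\sum_k\pi_km_k|V_k-\tilde V_k|\le b\,(s+J_{\vartheta,\tau}).$$
The identity $b(\phi-\tilde\phi)=(a-\tilde a)+\tilde\phi\,(\tilde b-b)$ holds even when $\tilde b=0$. Hence
$$|\phi-\tilde\phi|\le2(s+J_{\vartheta,\tau}).$$
Moreover $J_{\vartheta,\tau}^2\le J_{\vartheta,\tau}\le\tau^\beta\Psi_\vartheta=s^2\Psi_\vartheta$. So on $\mathcal A$ we have $\|\phi-\tilde\phi\|_{L^2(P_n)}\lesssim s$, uniformly over $\mathcal H$.

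By Lemma B.1 and (F1), after rescaling $s$, the covering numbers of $\mathcal H$ satisfy
$$\log\mathcal N(s)\lesssim d\,s^{-1}\log^2(e/s)\quad\text{on }\mathcal A.$$
The square root of this bound is integrable at zero. By (F2), the expected supremum is $\lesssim\sqrt{d/n}+\mathbb P(\mathcal A^c)\lesssim\sqrt{d/n}$. Conclude with (F3). ∎

### B.6 Proof of part (a)

Set $y=\log(1/\delta)+3$. We work on the intersection of $\mathcal A$, the event of Lemma B.2, and the events of Lemma B.1 for $p=2$ and for the class used in B.7. This intersection has probability at least $1-\delta$.

For $v\in[0,1]^K$, let $r_k=\hat g_k(v_k)$. By (6), the sum over causes of the bucket residuals of $F^{\hat w}$ at levels $1-r_k$ is
$$f_v=\sum_k\mathbb 1\{\Delta=k,U_k\le v_k\}+\mathbb 1\{\Delta=0\}\frac{\sum_k\pi_k\hat m_k(\hat g_k(U_k)-r_k)_+}{\sum_k\pi_k\hat m_k\hat g_k(U_k)}-\frac{\sum_k\pi_k\hat m_k(1-r_k)}{\sum_k\pi_k\hat m_k}.$$
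Setting $v_k=0$ makes the $k$-th residual vanish almost surely. Separating the causes by the sign of their mean residual therefore gives
$$\mathcal E(F^{\hat w})\le2\sup_v|Pf_v|\le2\mathcal E_n(F^{\hat w})+2\sup_v|(P_n-P)f_v|.$$

The first and third terms of $f_v$ belong to $\mathcal R_2$. The second lies in $[0,1]$. By (10), it equals $\phi_{\hat\vartheta,r}\in\mathcal H$ outside the set
$$\{U_k>\max_iU_{ik}\text{ for some }k\}.$$
The indicator of this set belongs to $\mathcal R_2$: take $a_k=b_k=\mathbb 1\{u>\max_iU_{ik}\}$. Its empirical mean is zero, so its probability is $\lesssim\sqrt{(d+y)/n}$.

Lemmas B.1 and B.2 now give $\sup_v|(P_n-P)f_v|\lesssim\sqrt{(d+y)/n}$. Together with (9), this proves the bound.

Suppose finally that $F$ does not depend on $x$. The first term of $f_v$ ranges over a class of VC dimension at most $K$. Every other member of $\mathcal R_p$ used for (a) is a step function of $U_1$ with at most $Kp$ pieces, possibly multiplied by $\mathbb 1\{\Delta=0\}$. Lemma B.1 for a single cause bounds the pseudo-dimension of these functions by a multiple of $Kp$. The proof therefore goes through with $d=K$.

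### B.7 Proof of part (b)

Take $\underline\pi=\pi_{\min}$, so that $\Lambda$ is deterministic. From $\mathcal L(\hat w)\ge\mathcal L(w^0)$ and (8),
$$P_n(\ell_{\hat w}-\ell_{w^0})\ge-\frac{2\eta\Lambda}{1-\eta}.$$
Also $\ell_{w^0}\ge\log(1-\eta)$, because $\Pi_X(w^0)=1$ and $w^0\ge1-\eta$.

Let $f_1$ and $f_2$ be $e^{-\Lambda}\mathsf B_O(\hat w)/\mathsf B_O(w^0)$ multiplied by $\mathbb 1\{\Delta\ne0\}$ and $\mathbb 1\{\Delta=0\}$, respectively. Let $f_3=e^{-\Lambda}\Pi_X(\hat w)/\Pi_X(w^0)$. By (8), all three belong to $\mathcal R_{M+1}$. With $\chi(z)=\max(\Lambda+\log z,-\Lambda)$,
$$\ell_{\hat w}-\ell_{w^0}=\chi(f_1)+\chi(f_2)-\chi(f_3)+\Lambda.$$
The map $\chi$ is nondecreasing and bounded by $\Lambda$ in absolute value on $[0,1]$. Composing with it does not increase the pseudo-dimension, so the deviation bound of Lemma B.1 applies after rescaling:
$$|(P_n-P)(\ell_{\hat w}-\ell_{w^0})|\lesssim\Lambda\sqrt{(Md+y)/n}\lesssim\Lambda Kn^{-1/4}.$$
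Combining the three bounds proves (b). ∎

## C PROOF OF THEOREM 4

Use no covariates and no censoring. Let $\epsilon=\frac14\sqrt{K/n}$. For $\sigma\in\{\pm1\}^K$, define $P_\sigma$ by
$$F_k^*(t)=\frac{t+\sigma_k\epsilon\,t(1-t)}K,\qquad t\in[0,1].$$
If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le\chi^2(P_\sigma\|P_{\sigma'})\le2\epsilon^2/K.$$
By Pinsker's inequality, their $n$-fold products are within $1/4$ in total variation.

**Separation.** Fix any model and a cause $k$. Put $a=1/(K\pi_k)$ and $z=\min(t_\rho,1)$, with $t_\rho$ as in Appendix A. Under $\sigma_k=\pm1$, the normalized bucket mean is $b^\pm(\rho)=az(1\pm\epsilon(1-z))$. Hence
$$|b^+-\rho|+|b^--\rho|=2\max\{|az-\rho|,\ \epsilon az(1-z)\}.$$

- If $a\le3/4$, then $|az-\rho|\ge1/8$ for all $\rho\in[7/8,1]$.
- If $a>3/4$ and $\rho\in[1/4,3/8]$, then either $|az-\rho|\ge1/8$ or $az\in[1/8,1/2]$. In the second case $z\le2/3$, so $az(1-z)\ge1/24$.

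In every case the sum is at least $\epsilon/12$ on an interval of length $1/8$. So the contributions of cause $k$ to $D_1^{CR}$ under the two signs add up to at least $\epsilon/96$.

Its two contributions to $\mathcal E$ add up to at least $\epsilon/(192K)$. If $\pi_k\ge1/(2K)$, this follows from the previous bound. Otherwise it follows by taking $\rho=1$.

**Averaging.** Consider either loss, and call its separation $s$. Truncate each cause's contribution at $s$. The two truncated contributions still add up to at least $s$. By the total variation bound, their expectations under two neighboring laws add up to at least $s/2$.

Averaging over $\sigma$, some $P_\sigma$ has expected total truncated loss at least $Ks/4$. This total never exceeds $Ks$, so it is at least $Ks/8$ with probability at least $1/8$. Since $D^{CR}_\alpha\ge D^{CR}_1$, both claims follow. ∎
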